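\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\ssg}{\mathsf{SSG}}
\newcommand{\tssg}{\mathsf{TAVIE}\text{-}\mathsf{SSG}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rad}{rad}
\allowdisplaybreaks

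\title{\bf Global Linear Convergence of Tangent Approximation based Variational Inference for Robust Regression with Unknown Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tangent approximation reduces Bayesian regression with strongly super-Gaussian errors to a sequence of conjugate updates. Roy, Dey, Pati and Mallick proved that these updates converge to some critical point, at an eventual rate governed by an unknown \L{}ojasiewicz exponent. They asked whether the exponent $1/2$ can be obtained, possibly under constraints on the design. We answer this question for linear regression with unknown scale. If the error density is log-concave, the fixed point is unique, and every iteration multiplies the gap to the global optimum by at most $N/(N+1)$, where $N$ is the tempered sample size plus the prior shape parameter. This holds for every design, response, dimension and initialization. For Laplace errors, $N/(N+1)$ is the exact worst-case asymptotic rate of the iterates. Log-concavity is necessary: every other error density admits data on which the iterates approach a suboptimal point no faster than $1/t$. For Student's-$t$ errors with $\nu$ degrees of freedom, convergence is nevertheless linear for almost every response vector. Under the sampling model with $p/n\to0$, the algorithm reaches the global optimum from every initialization with probability tending to one, and its asymptotic rate tends to $3/(\nu+3)$.
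\end{abstract}

\section{Introduction}

\subsection{Tangent Approximation for Robust Bayesian Regression}

Tangent approximation replaces each likelihood factor by a lower bound of Gaussian form and then optimizes the points of tangency. \citet{JJ} introduced it for logistic regression, and \citet{Palmer} developed it for strongly super-Gaussian ($\ssg$) densities. The $\tssg$ algorithm of \citet{Roy} applies it to two classes of likelihoods. Type I consists of linear models with non-Gaussian errors and unknown scale, such as Laplace and Student's-$t$ regression. Type II consists of logit-link models.

The main convergence theorem of \citet[Theorems 1 and 2]{Roy} states that the iterates converge to a critical point of the evidence lower bound $\sL$. After an unspecified number of steps, the rate is linear or sub-linear according to an unknown Kurdyka-\L{}ojasiewicz (K\L) exponent $\Omega$. This gives no iteration count. It also does not say whether the limit maximizes $\sL$, although the proofs of the risk bounds in that paper use global optimality. Its authors pose the problem of proving $\Omega=1/2$ through positive definiteness of $-\nabla^2\sL$, and they expect that restrictions on the design and the prior will be needed.

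\subsection{Related Work and Our Contributions}

The closest work on the objective is that of \citet{SN}. For a fixed scale, they showed that the variational problem is convex in suitable coordinates when the potentials are log-concave, and that this condition is necessary in general. \citet{CB} related tangent bounds to Gaussian variational bounds, and proved concavity of the latter in the mean and Cholesky factor. We use their parameterization together with the classical coordinates $(\tau\beta,\tau)$ for an unknown scale \citep{Pratt}. Convexity alone gives no rate for the algorithm.

For logistic regression, \citet{Ghosh} proved local stability of the iteration through a Hadamard-product formula for its Jacobian, which our Lemma~\ref{lem:jac} adapts. They also proved global convergence for semi-orthogonal designs. \citet{CCP} obtained a local rate for the same iteration. General geometric rates for coordinate ascent and Expectation-Maximization (EM) algorithms depend on correlation coefficients, condition numbers or log-Sobolev constants \citep{BPY,AL,LZ,CJ}. Global linear rates for reweighted least squares in $\ell_1$ recovery have been proved under null space or range space conditions on the design \citep{KMS,PKV}. One design-free precedent is the $\ell_1$ Lewis weight iteration, which contracts by the factor $1/2$ \citep{CP}. Formally, it is our Laplace iteration with $N=1$ and no prior.

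We show that, for Type I likelihoods, the answer to the problem of \citet{Roy} is decided by the error density. With $N=a+n\alpha$ as defined in Section~\ref{sec:framework}, our results are as follows.
\begin{enumerate}
\item For log-concave errors, the gap to the global maximum contracts by $N/(N+1)$ at every step (Theorem~\ref{thm:global}). The Hessian of $-\sL$ at the limit is positive definite for all data, and $N/(N+1)$ is the exact worst-case asymptotic rate (Theorem~\ref{thm:sharp}).
\item For every error density that is not log-concave, global optimality, linear convergence and $\Omega=1/2$ all fail on some data (Theorem~\ref{thm:converse}).
\item For Student's-$t$ errors, $\Omega=1/2$ for almost every response (Theorem~\ref{thm:generic}). Under the sampling model, convergence is global and its rate is free of $n$ and $p$ (Theorem~\ref{thm:student}).
\end{enumerate}
The main new step is Proposition~\ref{prop:PL}, a global Polyak-\L{}ojasiewicz (PL) inequality with constant $N+1$. Its proof inserts a free rotation before applying the Cauchy-Schwarz inequality, a device that \citet{FC} used for quantum fidelity. We do not treat Type II likelihoods.

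Section~\ref{sec:framework} recalls the algorithm and rewrites it on a group of triangular matrices. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} lists what remains open. The remaining proofs are in the Supplementary Materials.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\R^n_+=(0,\infty)^n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $|A|$ the determinant. Matrices of order $p+1$ are indexed by $0,\dots,p$. A positive definite matrix of that order has a unique representation
\[
A=\begin{pmatrix}\sigma+m^\top Pm& m^\top P\\ Pm&P\end{pmatrix}=:[\sigma,m,P],\qquad \sigma>0,\quad m\in\R^p,\quad P\succ0 .
\]
Then $|A|=\sigma|P|$, and for $z=(y,\x^\top)^\top$ and $z'=(y',\x'^\top)^\top$:
\begin{equation}\label{eq:inverse}
z^\top A^{-1}z'=\sigma^{-1}(y-\x^\top m)(y'-\x'^\top m)+\x^\top P^{-1}\x'.
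\end{equation}

\section{The $\tssg$ Framework for Type I Likelihoods}\label{sec:framework}

\subsection{Likelihood Model}

The data are $(\x_i,y_i)\in\R^p\times\R$, $i\in[n]$, with design matrix $\X$. A Type I $\ssg$ likelihood is
\[
p(y_i\mid\x_i,\beta,\tau)\propto\tau\exp\{h(\tau^2(y_i-\x_i^\top\beta)^2)\}.
\]
The following condition is implied by Assumptions 1 and 2 of \citet{Roy}. It is in force throughout.

\begin{assumption}[Regularity]\label{ass:reg}
The function $h$ is continuous on $[0,\infty)$ and of class $C^3$ on $(0,\infty)$, with $h'<0<h''$. The rows of $\X$ are non-zero.
\end{assumption}

For $s>0$, define:
\[
\rho(s)=-h(s^2),\quad w(s)=\frac{\rho'(s)}{s},\quad \gamma(s)=\frac{s^2w(s)}2-\rho(s),\quad E(s)=-\frac{sw'(s)}{w(s)}=1-\frac{s\rho''(s)}{\rho'(s)}.
\]
Since $w(s)=-2h'(s^2)$, both $w$ and $E$ are positive. Strict convexity of $h$ gives the tangent inequality
\begin{equation}\label{eq:tangent}
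\tfrac12w(\xi)s^2-\gamma(\xi)-\rho(s)=h(s^2)-h(\xi^2)-h'(\xi^2)(s^2-\xi^2)\ge0,
\end{equation}
with equality only at $s=\xi$.

\subsection{Prior and Variational Posterior}

The prior is $\beta\mid\tau^2\sim\mathcal N_p(\mu,\Sigma/\tau^2)$ and $\tau^2\sim\mathrm{Gamma}(a/2,b/2)$, with $\Sigma\succ0$ and $a,b>0$. The likelihood is raised to a power $\alpha\in(0,1]$. Set
\[
N=a+n\alpha,\qquad \lambda=\frac{N}{N+1}.
\]
We take $N\ge1$; Remark~\ref{rem:smallN} covers $N<1$. For $\xi\in\R^n_+$, let $\omega_i=\alpha w(\xi_i)$ and $W=\diag(\omega)$. The variational posterior is Normal-Gamma with parameters $(\mu_\alpha(\xi),\Sigma_\alpha(\xi),N,b_\alpha(\xi))$, where:
\begin{gather*}
\Sigma_\alpha=(\Sigma^{-1}+\X^\top W\X)^{-1},\qquad \mu_\alpha=\Sigma_\alpha(\Sigma^{-1}\mu+\X^\top Wy),\\
b_\alpha=b+y^\top Wy+\mu^\top\Sigma^{-1}\mu-\mu_\alpha^\top\Sigma_\alpha^{-1}\mu_\alpha .
\end{gather*}
Up to a constant, the evidence lower bound is
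\begin{equation}\label{eq:L}
\sL(\xi)=-\tfrac N2\log b_\alpha(\xi)+\tfrac12\log|\Sigma_\alpha(\xi)|+\alpha\sum_{i\in[n]}\gamma(\xi_i).
\end{equation}

\subsection{The EM Algorithm and a Triangular Representation}

The $\tssg$ EM algorithm is $\xi^{(t+1)}=H(\xi^{(t)})$, where
\[
H_i(\xi)^2=\kappa_i(\xi):=\x_i^\top\Sigma_\alpha(\xi)\x_i+\frac{N}{b_\alpha(\xi)}\{y_i-\x_i^\top\mu_\alpha(\xi)\}^2 .
\]
Put $z_i=(y_i,\x_i^\top)^\top$, $\Lambda_0=[b,\mu,\Sigma^{-1}]$, and
\[
\Lambda(\xi)=\Lambda_0+\sum_{i\in[n]}\omega_iz_iz_i^\top=[b_\alpha(\xi),\mu_\alpha(\xi),\Sigma_\alpha^{-1}(\xi)].
\]
Let $\cT$ be the group of upper triangular matrices of order $p+1$ with positive diagonal. For $T\in\cT$, put $\Xi(T)=(\|Tz_i\|)_{i\in[n]}\in\R^n_+$ and $\chi(T)=N\log T_{00}+\sum_{j\in[p]}\log T_{jj}$. Note that $\chi(UT)=\chi(U)+\chi(T)$. Define:
\begin{align*}
J(T,\xi)&=\tfrac12\tr\{T\Lambda(\xi)T^\top\}-\chi(T)-\alpha\sum_{i\in[n]}\gamma(\xi_i),\\
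F(T)&=\alpha\sum_{i\in[n]}\rho(\|Tz_i\|)+\tfrac12\tr(T\Lambda_0T^\top)-\chi(T).
\end{align*}
By \eqref{eq:tangent}, $F(T)=\min_\xi J(T,\xi)$, and the unique minimizer is $\Xi(T)$.

\begin{proposition}[Triangular representation]\label{prop:rep}
For $A=[\sigma,m,P]$, the function $U\mapsto\frac12\tr(UAU^\top)-\chi(U)$ has a unique minimizer $U_A$ on $\cT$. The minimizer and the minimum are
\[
U_A=\begin{pmatrix}\sqrt{N/\sigma}&0\\0&C\end{pmatrix}\begin{pmatrix}1&-m^\top\\0&I_p\end{pmatrix},\qquad
\Phi(A)=\frac{N+p}2+\frac N2\log\frac\sigma N+\frac12\log|P|,
\]
where $C^\top C=P^{-1}$. Let $\sT(\xi)=U_{\Lambda(\xi)}$ and $G(\xi)=\min_TJ(T,\xi)$. Then $G+\sL$ is constant, $H=\Xi\circ\sT$, and
\begin{equation}\label{eq:chain}
G(\xi)\ge F(\sT(\xi))\ge G(H(\xi)).
\end{equation}
The sublevel sets of $F$ are compact subsets of $\cT$.
\end{proposition}

\begin{proof}
Write the first row of $U$ as $\tau(1,-\beta^\top)$, let $C$ be its lower right block, and put $V=C^\top C$. The function equals
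\[
\tfrac12\tau^2\{\sigma+(\beta-m)^\top P(\beta-m)\}-N\log\tau+\tfrac12\{\tr(VP)-\log|V|\}.
\]
It is minimized exactly at $\beta=m$, $\tau^2=N/\sigma$ and $V=P^{-1}$. Taking $A=\Lambda(\xi)$ gives the claims on $G$ and $H$, and \eqref{eq:chain} follows by minimizing $J$ in each argument in turn. Compactness follows from $F(T)\ge n\alpha\rho(0)+\frac12\lambda_{\min}(\Lambda_0)\|T\|_F^2-\chi(T)$.
\end{proof}

We write
\[
T^+=\sT(\Xi(T)),\qquad d(T)=F(T)-G(\Xi(T))\ge0,\qquad F^\star=\min F=\min G.
\]
The matrices $T_t=\sT(\xi^{(t)})$ satisfy $T_{t+1}=T_t^+$ and $\xi^{(t+1)}=\Xi(T_t)$. In particular, the iterates stay in a compact subset of $\R^n_+$. The map $\Xi$ is a bijection from the fixed points of $T\mapsto T^+$ onto those of $H$, and $d=0$ at fixed points. Both partial minimizers of $J$ are unique, so every minimizer of $F$ and every maximizer of $\sL$ is a fixed point of the respective map.

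\section{Theoretical Results}\label{sec:theory}

We measure the value gap from the \emph{global} maximum:
\[
s_t=\max_\xi\sL(\xi)-\sL(\xi^{(t)})=G(\xi^{(t)})-F^\star .
\]
A fixed point $\xi^\star$ has K\L{} exponent $\Omega$ if $\|\nabla\sL(\xi)\|\ge c|\sL(\xi)-\sL(\xi^\star)|^\Omega$ near $\xi^\star$ for some $c>0$. Let $\rad(\xi^\star)$ be the spectral radius of the Jacobian of $H$ at $\xi^\star$. If $\rad(\xi^\star)<1$, it equals the supremum of $\limsup_t\|\xi^{(t)}-\xi^\star\|^{1/t}$ over the orbits converging to $\xi^\star$ \citep[Theorem 10.1.4]{OR}.

\subsection{Convergence Guarantee for Log-Concave Errors}

\begin{assumption}[Log-concavity]\label{ass:lc}
The function $\rho$ is convex; equivalently, $E\le1$.
\end{assumption}

The next inequality bounds the whole remaining gap by the gain from a single update of the variational posterior.

\begin{proposition}[Global PL inequality]\label{prop:PL}
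Under Assumption~\ref{ass:lc}, $F(T)-F^\star\le(N+1)\,d(T)$ for every $T\in\cT$.
\end{proposition}

\begin{theorem}[Global linear convergence]\label{thm:global}
Under Assumption~\ref{ass:lc}, for all data and all priors, $H$ has exactly one fixed point $\xi^\star$, which is the unique maximizer of $\sL$. For every $\xi^{(0)}\in\R^n_+$ and every $t\ge0$:
\begin{equation}\label{eq:main}
s_{t+1}\le\frac{N}{N+1}\,s_t,\qquad
\max_{i\in[n]}\Big|\log\frac{\xi_i^{(t+1)}}{\xi_i^\star}\Big|\le4\sqrt{(N+1)s_t}+2s_t .
\end{equation}
\end{theorem}

Thus $\lceil(N+1)\log(s_0/\epsilon)\rceil$ iterations give $s_t\le\epsilon$. The design may be rank deficient, $p$ may exceed $n$, and the prior may be arbitrarily diffuse. The first inequality is equivalent to the computable stopping bound $s_{t+1}\le N\{\sL(\xi^{(t+1)})-\sL(\xi^{(t)})\}$.

\begin{theorem}[Hessian bound and exact worst-case rate]\label{thm:sharp}
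Under Assumption~\ref{ass:lc}, $\rad(\xi^\star)\le\lambda$ and
\[
-\nabla^2\sL(\xi^\star)\succeq\frac{4\alpha}{N+1}\diag\{\xi_i^{\star2}h''(\xi_i^{\star2})\}\succ0 .
\]
In particular, $\xi^\star$ has K\L{} exponent $1/2$. For the Laplace likelihood, and for every $n\ge2$, $p\ge1$, $\alpha$ and prior, the supremum of $\rad(\xi^\star)$ over the data equals $\lambda$.
\end{theorem}

Near $\xi^\star$ we have $s_t\asymp\|\xi^{(t)}-\xi^\star\|^2$. Hence no bound $s_t=\mathcal O(q^t)$ with $q<\lambda^2$ can hold for all data and initializations. The exponent in $s_t\le\lambda^ts_0$ is therefore optimal up to a factor of two.

\begin{remark}\label{rem:smallN}
If $N<1$, the same proofs give the inequalities in Proposition~\ref{prop:PL} and Theorems~\ref{thm:global} and~\ref{thm:sharp} with $N/(N+1)$ replaced by $1/2$ and $N+1$ by $2$. The second bound in \eqref{eq:main} acquires a factor $1/N$.
\end{remark}

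\subsection{Errors That Are Not Log-Concave}

\begin{theorem}[Necessity of log-concavity]\label{thm:converse}
Suppose that Assumption~\ref{ass:lc} fails. Fix $\alpha$, $p\ge2$ and any prior. For every sufficiently large $n$, there are data and a nonempty open set of initializations such that, from each of them, the iterates converge to a fixed point $\xi^\circ$ and:
\begin{enumerate}
\item[i.] $\xi^\circ$ does not maximize $\sL$;
\item[ii.] $\|\xi^{(t)}-\xi^\circ\|\ge c/t$ for some $c>0$ and all $t\ge1$;
\item[iii.] $\xi^\circ$ does not have K\L{} exponent $1/2$.
\end{enumerate}
\end{theorem}

So the algorithm converges linearly on all data sets if and only if the error density is log-concave. For Student's-$t$ errors, the slow data sets are exceptional.

\begin{theorem}[Linear convergence for almost every response]\label{thm:generic}
Suppose that $E\le2$, as holds for every Student's-$t$ likelihood. Fix $\X$, $\alpha$ and the prior. For Lebesgue-almost every $y\in\R^n$, the Hessian of $\sL$ is nonsingular at every fixed point, so that $\Omega=1/2$. For such $y$, the iterates converge at a linear rate to a fixed point from every initialization.
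\end{theorem}

\subsection{Student's-$t$ Regression under the Sampling Model}

Let $h(s)=-\frac{\nu+1}2\log(1+s/\nu)$ with $\nu>0$.

\begin{assumption}[Sampling model]\label{ass:model}
The numbers $\nu,\alpha,a,b,\tau_0,K_0$ are fixed as $n\to\infty$, and $p/n\to0$. The pairs $(\x_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i\sim t_\nu$ is independent of $\x_i$, and $y_i=\x_i^\top\beta_0+\varepsilon_i/\tau_0$. For all unit vectors $e$ and all $s>0$:
\[
\EE(\x_i^\top e)^2=1,\qquad\EE\exp\{(\x_i^\top e)^2/K_0^2\}\le2,\qquad\PP(|\x_i^\top e|\le s)\le K_0s .
\]
The prior satisfies $\|\Sigma^{-1}\|+(\beta_0-\mu)^\top\Sigma^{-1}(\beta_0-\mu)=o(n)$.
\end{assumption}

\begin{theorem}[Global convergence at a dimension-free rate]\label{thm:student}
Let Assumption~\ref{ass:model} hold, and fix $q\in(3/(\nu+3),1)$. There is a constant $C_q$, free of $n$, such that the following holds with probability tending to one. The map $H$ has exactly one fixed point $\xi^\star$, which maximizes $\sL$. Simultaneously for all $\xi^{(0)}\in\R^n_+$, the iterates converge to $\xi^\star$ and
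\[
s_t\le q^{\,t-1-C_qs_0/n}\,s_0,\qquad t\ge0 .
\]
Moreover, $\rad(\xi^\star)\to3/(\nu+3)$ in probability. If $\nu>2$ and $\xi^{(0)}=\mathbf 1_n$, then $s_0=\mathcal O_{\PP}(n)$.
\end{theorem}

\begin{remark}
In the last case, $\mathcal O_\PP(\log(n/\epsilon))$ iterations give $s_t\le\epsilon\le1$. The constant $3/(\nu+3)$ is the classical fraction of missing information for the scale of a $t$ distribution \citep{DLR,MvD}. The proof localizes the critical points and then transfers curvature from the population, a strategy used for M-estimators by \citet{MBM}.
\end{remark}

\section{Discussion}\label{sec:disc}

For Type I likelihoods, log-concavity is exactly the condition under which $\Omega=1/2$ on all data, and no further constraint on the design or the prior is needed. Theorems~\ref{thm:global} and~\ref{thm:student} also identify the limit of the algorithm with the global maximizer to which variational risk bounds refer. Three questions remain. First, the best uniform contraction factor for $s_t$ lies in $[\lambda^2,\lambda]$, and we have not determined it. Second, $\lambda$ is a worst-case rate, and Laplace regression should converge much faster on typical data. Third, Theorem~\ref{thm:student} is asymptotic and gives no explicit sample size threshold.

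\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Discussion on Assumptions}

Assumption~\ref{ass:lc} holds for Laplace errors, where $\rho(s)=s$ and $E=1$. It also holds for logistic errors, where $\rho(s)=2\log\cosh(s/2)$, and for $\rho(s)=s^k$ with $1<k<2$. For Student's-$t$ errors,
\[
w(s)=\frac{\nu+1}{\nu+s^2},\qquad E(s)=\frac{2s^2}{\nu+s^2},
\]
so Theorems~\ref{thm:converse} and~\ref{thm:generic} both apply.

Assumption~\ref{ass:model} covers an intercept together with standard Gaussian covariates, the design simulated by \citet{Roy}. In that case $\x_i^\top e\sim\mathcal N(e_1,1-e_1^2)$, and these laws have uniformly bounded densities on $[-1/2,1/2]$.

\section{Convergence Guarantees for Log-Concave Errors}

\subsection{Lemmata for Theorems~\ref{thm:global} and~\ref{thm:sharp}}

These three lemmata do not use Assumption~\ref{ass:lc}. Let $\phi(x)=x-1-\log x\ge0$.

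\begin{lemma}[One-step decrease]\label{lem:step}
Let $M=T\Lambda(\Xi(T))T^\top=[\sigma,m,P]$, and let $\theta_1,\dots,\theta_p$ be the eigenvalues of $P$. Then $T^+=U_MT$ and
\begin{equation}\label{eq:d}
2d(T)=\tr M-2\Phi(M)=N\phi(\sigma/N)+\sum_{j\in[p]}\phi(\theta_j)+m^\top Pm\ \ge\ \log(1+\|m\|^2).
\end{equation}
\end{lemma}

\begin{proof}
For $U\in\cT$, we have $J(UT,\Xi(T))-F(T)=\frac12\tr(UMU^\top)-\chi(U)-\frac12\tr M$. Proposition~\ref{prop:rep} gives $T^+=U_MT$ and both equalities. The matrix $P(I_p+mm^\top)$ has positive eigenvalues. Summing $\phi\ge0$ over them gives
\[
\tr P+m^\top Pm-p-\log|P|-\log(1+\|m\|^2)\ge0,
\]
which proves the inequality.
\end{proof}

\begin{lemma}[Step length]\label{lem:length}
With $d=d(T)$, every $i\in[n]$ satisfies $\big|\log(\|T^+z_i\|/\|Tz_i\|)\big|\le2(\sqrt d+d)$.
\end{lemma}

\begin{proof}
It suffices to show that the singular values of each of the two factors of $U_M$ have logarithms of modulus at most $\sqrt d+d$.

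We have $|\log x|\le\sqrt{2\phi(x)}+\phi(x)$. Indeed, $\phi(x)\ge(\log x)^2/2$ for $x\ge1$. For $x<1$, use $-\log x=\phi(x)+1-x$ and $\phi(x)\ge(1-x)^2/2$. The singular values of the first factor are $x^{-1/2}$ with $x\in\{\sigma/N,\theta_1,\dots,\theta_p\}$, and \eqref{eq:d} gives $\phi(x)\le2d$ for each such $x$. This settles the first factor.

The singular values of the second factor belong to $\{1,e^{u},e^{-u}\}$, where $u\ge0$ and $\cosh2u=1+\|m\|^2/2$. By \eqref{eq:d}, $\cosh 2u\le e^{2d}$. Hence $2u\le2d+\log(1+\sqrt{1-e^{-4d}})\le2d+2\sqrt d$.
\end{proof}

For $\xi\in\R^n_+$, define:
\begin{gather*}
\Pi=W^{1/2}\X\Sigma_\alpha\X^\top W^{1/2},\qquad g=b_\alpha^{-1/2}W^{1/2}(y-\X\mu_\alpha),\qquad\cE=\diag\{E(\xi_i)\},\\
K=\diag(\omega_i\kappa_i)=\diag(\Pi_{ii}+Ng_i^2)\succ0,\qquad B_{ij}=\Pi_{ij}^2+2N\Pi_{ij}g_ig_j+Ng_i^2g_j^2 .
\end{gather*}

\begin{lemma}[Jacobian and Hessian]\label{lem:jac}
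We have $\Pi+gg^\top\prec I_n$ and $0\preceq B\preceq2\lambda K$. In the coordinates $\log\xi$, the Jacobian of $\log H$ is $\cJ=\frac12K^{-1}B\cE$, and
\begin{equation}\label{eq:grad}
\frac{\partial\sL}{\partial\log\xi_i}=\tfrac12\omega_iE(\xi_i)(\kappa_i-\xi_i^2).
\end{equation}
At a fixed point, the Hessian of $\sL$ in these coordinates is $K\cE(\cJ-I_n)$.
\end{lemma}

\begin{proof}
Let $\mathbf Z$ have rows $z_i^\top$. By \eqref{eq:inverse}, $\Pi+gg^\top=W^{1/2}\mathbf Z\Lambda^{-1}\mathbf Z^\top W^{1/2}$. This matrix is $\prec I_n$ because $\Lambda\succ\mathbf Z^\top W\mathbf Z$. Also by \eqref{eq:inverse},
\begin{equation}\label{eq:kappa}
\kappa_i=Nz_i^\top\Lambda^{-1}z_i-(N-1)\x_i^\top\Sigma_\alpha\x_i .
\end{equation}
Hence $-\omega_i\omega_j\,\partial\kappa_i/\partial\omega_j=N(\Pi_{ij}+g_ig_j)^2-(N-1)\Pi_{ij}^2=B_{ij}$. Since $\partial\omega_j/\partial\log\xi_j=-E(\xi_j)\omega_j$, the formula for $\cJ$ follows. Formula \eqref{eq:grad} follows from $\partial\Phi(\Lambda)/\partial\omega_i=\kappa_i/2$ and $\gamma'(s)=s^2w'(s)/2$. Differentiating it at a point where $\kappa_i=\xi_i^2$ for all $i$ gives the Hessian.

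For $\delta\in\R^n$ and $D=\diag(\delta)$, the numbers $A_1=\tr(\Pi D\Pi D)$, $A_2=g^\top D\Pi Dg$ and $A_3=(g^\top Dg)^2$ are nonnegative, and
\begin{equation}\label{eq:forms}
\delta^\top B\delta=A_1+2NA_2+NA_3,\qquad\delta^\top K\delta=\tr(\Pi D^2)+Ng^\top D^2g .
\end{equation}
Since $D^2\succeq D(\Pi+gg^\top)D$, we have $\delta^\top K\delta\ge A_1+(N+1)A_2+NA_3$. Now use $2\lambda\ge1$ and $2\lambda(N+1)=2N$.
\end{proof}

\subsection{Proof of the Global PL Inequality (Proposition~\ref{prop:PL})}

Fix $T$, and let $M=[\sigma,m,P]$ be as in Lemma~\ref{lem:step}.

\emph{A lower bound for each rotation}. Write $\Lambda_0=\sum_{i=n+1}^{n+p+1}z_iz_i^\top$ with non-zero vectors $z_i$. Put $\rho_i=\alpha\rho$ for $i\le n$, and $\rho_i(s)=s^2/2$ for $i>n$. Let $u_i=Tz_i$ and $c_i=\rho_i'(\|u_i\|)/\|u_i\|>0$. Then $F(T)=\sum_i\rho_i(\|u_i\|)-\chi(T)$ and $M=\sum_ic_iu_iu_i^\top$. Let $U\in\cT$, and let $O$ be any orthogonal matrix. Convexity of $\rho_i$ and the Cauchy-Schwarz inequality give:
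\[
\rho_i(\|Uu_i\|)-\rho_i(\|u_i\|)\ge c_i\|u_i\|(\|Uu_i\|-\|u_i\|)\ge c_i(u_i^\top OUu_i-\|u_i\|^2).
\]
Summing over $i$:
\begin{equation}\label{eq:rot}
F(UT)-F(T)\ge\tr(UMO)-\tr M-\chi(U).
\end{equation}

\emph{Choice of the rotation}. By the RQ decomposition, choose $O$ so that $R=MO$ belongs to $\cT$. Both $U$ and $R$ are upper triangular, so $\tr(UR)=\sum_jU_{jj}R_{jj}$. Minimizing over each $U_{jj}>0$ gives
\begin{equation}\label{eq:diag}
\tr(UR)-\chi(U)\ge N+p-N\log N+\chi(R).
\end{equation}
Let $R_1$ be the lower right $p\times p$ block of $R$. The corresponding block of the identity $RR^\top=M^2$ is $R_1R_1^\top=P(I_p+mm^\top)P$. Also $R_{00}|R_1|=|M|=\sigma|P|$. Therefore $|R_1|=|P|(1+\|m\|^2)^{1/2}$ and $R_{00}=\sigma(1+\|m\|^2)^{-1/2}$, so that
\[
\chi(R)=N\log\sigma+\log|P|-\tfrac{N-1}2\log(1+\|m\|^2).
\]

\emph{Conclusion}. Combine this with \eqref{eq:rot} and \eqref{eq:diag}, and then apply \eqref{eq:d}:
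\[
F(T)-F(UT)\le\tr M-2\Phi(M)+\tfrac{N-1}2\log(1+\|m\|^2)\le2d(T)+(N-1)d(T).
\]
As $U$ ranges over $\cT$, so does $UT$. \qed

\subsection{Proof of Global Linear Convergence (Theorem~\ref{thm:global})}

\emph{Uniqueness}. The function $\rho$ is convex and increasing, $\Lambda_0\succ0$, and $-\chi$ is convex. So $F$ is strictly convex on the convex set $\cT$ and has exactly one minimizer, which is a fixed point. Conversely, every fixed point has $d=0$, and hence minimizes $F$ by Proposition~\ref{prop:PL}. Thus $H$ has exactly one fixed point. Maximizers of $\sL$ exist and are fixed points, so this point is the only maximizer.

\emph{Contraction of the gap}. Put $\Delta_t=F(T_t)-F^\star$ and $d_t=d(T_t)$. By \eqref{eq:chain} and Proposition~\ref{prop:PL},
\[
\Delta_{t+1}\le s_{t+1}=\Delta_t-d_t\le\lambda\Delta_t\le\lambda s_t .
\]

\emph{Convergence of the iterates}. If $\Delta_k=0$, then $d_k=0$. Otherwise, Proposition~\ref{prop:PL} and $d_k\le\Delta_k-\Delta_{k+1}$ give
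\[
\sqrt{d_k}\le\sqrt{N+1}\,\frac{d_k}{\sqrt{\Delta_k}}\le2\sqrt{N+1}\,(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}).
\]
By Lemma~\ref{lem:length},
\[
\sum_{k\ge t}\|\log\xi^{(k+2)}-\log\xi^{(k+1)}\|_\infty\le2\sum_{k\ge t}(\sqrt{d_k}+d_k)\le4\sqrt{(N+1)s_t}+2s_t .
\]
So $\xi^{(t)}$ converges in $\R^n_+$. The limit is a fixed point by continuity of $H$, and \eqref{eq:main} follows. \qed

\subsection{Proof of the Hessian Bound and Worst-Case Rate (Theorem~\ref{thm:sharp})}

\emph{Upper bounds}. The matrix $\cJ$ is similar to $\frac12(\cE K^{-1})^{1/2}B(\cE K^{-1})^{1/2}$. By Lemma~\ref{lem:jac} and $E\le1$, its eigenvalues lie in $[0,\lambda]$. At $\xi^\star$ it is also similar to the Jacobian of $H$, so $\rad(\xi^\star)\le\lambda$. Furthermore,
\[
K\cE(I_n-\cJ)=K\cE-\tfrac12\cE B\cE\succeq K\cE-\lambda K\cE^2\succeq(N+1)^{-1}K\cE .
\]
At $\xi^\star$ we have $K_{ii}E(\xi_i^\star)=4\alpha\xi_i^{\star4}h''(\xi_i^{\star2})$. The gradient vanishes there, so returning to the coordinates $\xi$ divides entry $(i,j)$ of the Hessian by $\xi_i^\star\xi_j^\star$. This gives the stated bound. A critical point with nonsingular Hessian has K\L{} exponent $1/2$ by Taylor's theorem.

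\emph{Extremal data}. Let $w(s)=1/s$, so that $\cE=I_n$. Since $n\ge2$, there are $c_i>0$ and signs $e_i\in\{-1,1\}$ with $\sum_ic_i=1$ and $\sum_ic_ie_i=0$. For $S>0$, choose $\x$ with $\x^\top\Sigma\x=S^2$, and take
\[
\x_i=c_i\x,\qquad y_i=c_i(\x^\top\mu+e_iS).
\]
Consider $\xi_i=\alpha c_i/A$ with $A>0$, so that $\omega_i=A/c_i$. Then $\Sigma_\alpha^{-1}=\Sigma^{-1}+A\x\x^\top$, $\mu_\alpha=\mu$ and $b_\alpha=b+AS^2$. With $\pi_1=AS^2/(1+AS^2)$ and $\pi_2=AS^2/(b+AS^2)$:
\[
\Pi_{ij}=\pi_1\sqrt{c_ic_j},\qquad g_i=e_i\sqrt{c_i\pi_2},\qquad K_{ii}=c_i(\pi_1+N\pi_2).
\]
The point $\xi$ is fixed if and only if $K_{ii}=\omega_i\xi_i^2$, that is, $\pi_1+N\pi_2=\alpha^2/A$. By continuity this equation has a solution, and necessarily $A\ge\alpha^2/(N+1)$. Thus $\pi_1,\pi_2\to1$ as $S\to\infty$. Since $B_{ij}=c_ic_j(\pi_1^2+2N\pi_1\pi_2e_ie_j+N\pi_2^2)$, we obtain
\[
\cJ e=\frac{N\pi_1\pi_2}{\pi_1+N\pi_2}\,e .
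\]
This eigenvalue tends to $N/(N+1)$. \qed

\section{Errors That Are Not Log-Concave}

\subsection{Proof of the Necessity of Log-Concavity (Theorem~\ref{thm:converse})}

\emph{Reduction to a scalar map}. Choose non-zero $\x,\x'$ with $\x^\top\Sigma\x'=0$. Let the first $n_1$ observations equal $z=(\bar y,\x^\top)^\top$, and let the other $n-n_1$ equal $z'=(\x'^\top\mu,\x'^\top)^\top$. By \eqref{eq:inverse}, $z^\top\Lambda_0^{-1}z'=0$. Define $c_1$ and $c_2$ by
\[
1/c_1=\x^\top\Sigma\x,\qquad1/c_2=z^\top\Lambda_0^{-1}z=1/c_1+(\bar y-\x^\top\mu)^2/b .
\]
Every pair $0<c_2<c_1$ is obtained from some choice of $(\x,\bar y)$. Let $V$ and $V'$ be the sums of the $\omega_i$ over the two groups. By \eqref{eq:kappa} and the two orthogonality relations,
\[
\kappa_i=\frac N{V+c_2}-\frac{N-1}{V+c_1}\quad(i\le n_1),\qquad\kappa_i=\frac1{V'+(\x'^\top\Sigma\x')^{-1}}\quad(i>n_1).
\]
These expressions are strictly decreasing in $V$ and $V'$ respectively. After one step, the coordinates within each group are equal, and the two common values evolve separately under strictly increasing maps. The second value is therefore monotone in $t$. It stays in a compact subset of $(0,\infty)$, so it converges. The first value follows the $C^2$ map $f$ given by
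\[
f(s)^2=\frac N{V(s)+c_2}-\frac{N-1}{V(s)+c_1},\qquad V(s)=n_1\alpha w(s).
\]
Put $D(s)=s^2(V(s)+c_1)-1$, and define the following function of $s$, which does not involve $c_2$:
\[
\Gamma=\frac{N}{s^2+(N-1)/(V+c_1)}-V=c_1-\frac{(V+c_1)D}{N+D}.
\]
Then
\begin{equation}\label{eq:Gamma}
f(s)^2-s^2=\frac N{V(s)+c_2}-\frac N{V(s)+\Gamma(s)} .
\end{equation}

\emph{Choice of the data}. Since $\rho$ is not convex, $E(\bar s)>1$ for some $\bar s>0$. Take $c_1=\bar s^{-2}$ and write $A=\bar s^2V(\bar s)$. Differentiation gives
\[
\bar s^3\,\{(V+c_1)D\}'(\bar s)=2(A+1)^2-E(\bar s)A(2A+1).
\]
Fix $n_1$ so large that this is negative. As $n\to\infty$, we have $\Gamma(\bar s)\to c_1$ and $N\Gamma'(\bar s)\to-\{(V+c_1)D\}'(\bar s)>0$. Hence $\Gamma(\bar s)>0$ and $\Gamma'(\bar s)>0$ for all large $n$. Fix any such $n$.

On $[\bar s,\infty)$ we have $D>0$, so $\Gamma<c_1$. Also $\Gamma(s)\le N/s^2$. Therefore $\Gamma$ has a largest maximizer $s^\circ$ on $[\bar s,\infty)$. It satisfies $s^\circ>\bar s$, $\Gamma'(s^\circ)=0$ and $\Gamma(s^\circ)\in(0,c_1)$. Take $c_2=\Gamma(s^\circ)$. By \eqref{eq:Gamma}:
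\[
f(s^\circ)=s^\circ,\qquad f'(s^\circ)=1,\qquad f(s)\le s\ \text{ for all }s\ge\bar s,
\]
and the inequality is strict at $s=\bar s$ and for $s>s^\circ$.

\emph{Slow convergence}. Start from any $\xi^{(0)}$ whose first $n_1$ coordinates exceed $s^\circ$. Then $V<V(s^\circ)$, so their common value after one step exceeds $s^\circ$. Thereafter it decreases to $s^\circ$. Its excess $\delta_t>0$ satisfies $\delta_{t+1}\ge\delta_t-C\delta_t^2$ for some $C$, by Taylor's theorem. So $1/\delta_{t+1}\le1/\delta_t+2C$ for large $t$, which proves (ii).

\emph{Suboptimality and the exponent}. Let $\ell(s)$ be the value of $\sL$ when the first group is at $s$ and the second is at its limit. By \eqref{eq:grad}, $\ell'(s)=\frac12|V'(s)|\{f(s)^2-s^2\}$, and $\|\nabla\sL\|=|\ell'(s)|/\sqrt{n_1}$ at this point. Thus $\ell(\bar s)>\ell(s^\circ)$, which proves (i). Moreover, $\ell'(s^\circ)=\ell''(s^\circ)=0$, and $\ell'<0$ to the right of $s^\circ$. As $s\downarrow s^\circ$,
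\[
\ell'(s)^2=2\int_{s^\circ}^s\ell'\ell''=o\big(|\ell(s)-\ell(s^\circ)|\big),
\]
which proves (iii). \qed

\subsection{Proof of Linear Convergence for Almost Every Response (Theorem~\ref{thm:generic})}

\emph{Transversality}. Regard $\Psi=\log H-\log\xi$ as a $C^2$ function of $(\log\xi,y)\in\R^{2n}$. Its derivative in $\log\xi$ is $\cJ-I_n$. We have $\partial(y-\X\mu_\alpha)/\partial y=I_n-\X\Sigma_\alpha\X^\top W$ and $\nabla_yb_\alpha=2W(y-\X\mu_\alpha)$. Hence
\[
\partial\Psi/\partial y=Nb_\alpha^{-1/2}K^{-1}\diag(g)(I_n-\Pi-gg^\top)W^{1/2}.
\]
Suppose that the row vector $\delta^\top K$ annihilates both derivatives, and let $D=\diag(\delta)$. Since $\Pi+gg^\top\prec I_n$, the second derivative forces $Dg=0$. Then \eqref{eq:forms} gives
\[
\delta^\top B\delta=\tr(\Pi D\Pi D)\le\|\Pi\|\tr(D\Pi D)=\|\Pi\|\,\delta^\top K\delta .
\]
The first derivative gives $B\delta=2\cE^{-1}K\delta$, so $\delta^\top B\delta\ge\delta^\top K\delta$ because $E\le2$. As $\|\Pi\|<1$, we get $\delta=0$.

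So $\Psi$ is a submersion, and $\Psi^{-1}(0)$ is an $n$-dimensional $C^2$ manifold. Its projection to $y\in\R^n$ is critical exactly where $\cJ-I_n$ is singular. By Sard's theorem, the critical values form a null set. For every other $y$, the matrix $\cJ-I_n$ is nonsingular at all fixed points, and so is the Hessian by Lemma~\ref{lem:jac}. In particular, the fixed points are isolated.

\emph{Convergence}. The iterates lie in a compact subset of $\R^n_+$. By \eqref{eq:chain}, \eqref{eq:tangent} and $h''>0$, there is $c>0$ such that
\[
\sL(\xi^{(t+1)})-\sL(\xi^{(t)})\ge G(\xi^{(t)})-F(T_t)\ge c\|\xi^{(t+1)}-\xi^{(t)}\|^2 .
\]
The steps therefore tend to zero. The set of cluster points is then connected and consists of fixed points, so it is a single point $\xi^\circ$.

Let $\tilde s_t=\sL(\xi^\circ)-\sL(\xi^{(t)})\ge0$. For large $t$, nonsingularity gives $\|\xi^{(t+1)}-\xi^{(t)}\|\ge c'\|\xi^{(t)}-\xi^\circ\|$ with $c'>0$, while $\nabla\sL(\xi^\circ)=0$ gives $\tilde s_t\le C\|\xi^{(t)}-\xi^\circ\|^2$. Hence
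\[
\tilde s_t-\tilde s_{t+1}\ge cc'^2\|\xi^{(t)}-\xi^\circ\|^2\ge(cc'^2/C)\,\tilde s_t .
\]
Both $\tilde s_t$ and $\|\xi^{(t)}-\xi^\circ\|$ thus decay geometrically. \qed

\section{Student's-$t$ Regression under the Sampling Model}

\subsection{Lemmata for Theorem~\ref{thm:student}}

\emph{Normalization}. Let $\bar T\in\cT$ have first row $\tau_0(1,-\beta_0^\top)$ and lower right block $I_p$. Replacing $z_i$ by $\bar Tz_i$ and $\Lambda_0$ by $\bar T\Lambda_0\bar T^\top$ leaves $H$ unchanged and shifts $\sL$ by a constant. We may therefore assume that $z_i=(\varepsilon_i,\x_i^\top)^\top$ and, by Assumption~\ref{ass:model}, that $\|\Lambda_0\|=o(n)$. Write $\av{\cdot}$ for the average over $i\in[n]$, and:
\[
T=\begin{pmatrix}\tau&-u^\top\\0&C\end{pmatrix},\qquad r_i=\tau\varepsilon_i-\x_i^\top u,\qquad v_i=\|C\x_i\|^2,\qquad w_i=\frac{\nu+1}{\nu+r_i^2+v_i}.
\]
The set $\cU(\delta)=\{T\in\cT:|\tau-1|\le\delta,\ \|u\|\le\delta,\ \max_i\|C\x_i\|\le\delta\}$ is convex.

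Extend $w$ evenly to $\R$ and let $\psi(r)=rw(r)$. For $\varepsilon\sim t_\nu$, the variable $\varepsilon^2/(\nu+\varepsilon^2)$ has the $\mathrm{Beta}(1/2,\nu/2)$ law. Its first two moments give:
\begin{equation}\label{eq:moments}
\EE w(\varepsilon)=\EE\varepsilon\psi(\varepsilon)=1,\qquad\EE\psi(\varepsilon)^2=\frac{\nu+1}{\nu+3},\qquad\EE\varepsilon^2\psi(\varepsilon)^2=\frac{3(\nu+1)}{\nu+3}.
\end{equation}

\emph{The good event}. There are deterministic $\eta_n\to0$ such that the following event $\mathcal G_n$ has probability tending to one:
\begin{enumerate}
\item[(a)] the empirical and population laws of $(\varepsilon_i,\x_i)$ differ by at most $\eta_n$ on every intersection of at most three half-spaces;
\item[(b)] $\|\av{\x_i\x_i^\top}-I_p\|\le\eta_n$;
\item[(c)] $0<\|\x_i\|^2\le n\eta_n$ for all $i\in[n]$.
\end{enumerate}
Indeed, the sets in (a) have VC dimension $\mathcal O(p)$, so the expected uniform deviation is $\mathcal O(\sqrt{p/n})$ \citep[Theorem 8.3.23]{Ver}. For isotropic sub-Gaussian rows, the expected norm in (b) is $\mathcal O(\sqrt{p/n}+p/n)$ \citep[Theorem 4.7.1]{Ver}. For (c), a $1/2$-net of the sphere gives $\PP(\|\x_i\|>2s)\le2\cdot5^pe^{-s^2/K_0^2}$, and a union bound over $i$ applies.

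The lemmata below are deterministic. They hold along any sequence of values $n\to\infty$ and any data sets in $\mathcal G_n$. The vectors and matrices in them may depend on $n$ and on the data.

\begin{lemma}[Limits of empirical laws]\label{lem:limit}
Let $e,e'\in\R^p$ have bounded norms. Along a subsequence, the empirical law of $(\varepsilon_i,\x_i^\top e,\x_i^\top e')$ converges weakly to the law of a vector $(\varepsilon,Z,Z')$, where $\varepsilon\sim t_\nu$ is independent of $(Z,Z')$. We have $\EE Z^2=\lim\|e\|^2$, and $\PP(Z=0)=0$ if this limit is positive. The squares $(\x_i^\top e)^2$ are uniformly integrable under the empirical laws. The same statements hold for $e'$ and $Z'$.
\end{lemma}

\begin{proof}
Treat $e,e'$ as fixed vectors for each $n$, and consider the population law of the triple. By sub-Gaussianity, these laws converge weakly along a subsequence, together with the second moments of the last two coordinates. Independence and the small-ball bound pass to the limit. By (a), the empirical distribution functions have the same limit. By (b), the empirical second moments also converge to those of the limit law, which gives uniform integrability.
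\end{proof}

\begin{lemma}[Localization]\label{lem:local}
If $d(T)=o(n)$, then $T^+\in\cU(o(1))$ and $\|\Sigma_\alpha(\Xi(T))\|=\mathcal O(1/n)$.
\end{lemma}

\begin{proof}
It suffices to prove the claim along a further subsequence of any given subsequence. Write $\Lambda$ and $\Sigma_\alpha$ for the values at $\Xi(T)$, and let $M=[\sigma,m,P]$ be as in Lemma~\ref{lem:step}. By \eqref{eq:d} and the inequality $x\le2\phi(x)+2$:
\begin{equation}\label{eq:approx}
\sigma/N\to1,\qquad m^\top Pm=o(n),\qquad\tr P\le4d(T)+2p=o(n).
\end{equation}
Since $M\succeq n\alpha\av{w_i(Tz_i)(Tz_i)^\top}$, we get $\av{w_iv_i}\to0$ and $\av{w_i(r_i^2+v_i)}\le1+o(1)$. As $w_i(r_i^2+v_i)=\nu+1-\nu w_i$, this gives $\av{w_i}\ge1-o(1)$. Because $w_i\le(\nu+1)/\nu$, the set $\mathcal I=\{i:w_i\ge1/2\}$ eventually has at least $c_0n$ elements, where $c_0=\nu/\{3(\nu+1)\}$. On $\mathcal I$ we have $r_i^2\le\nu+2$.

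\emph{The vector $(\tau,u)$ is bounded}. Otherwise, divide it by its norm and apply Lemma~\ref{lem:limit}. The normalized residuals have a limit law $\bar\tau\varepsilon-Z$ with $\bar\tau^2+\EE Z^2=1$, and such a law has no atom at zero. But the normalized residuals tend to zero uniformly on $\mathcal I$, which forces an atom of mass at least $c_0$.

\emph{The new covariance is small}. Suppose that $\av{w_i(\x_i^\top e)^2}\to0$ for some unit vectors $e$, along a subsequence. The indices in $\mathcal I$ would then force $\PP(Z=0)\ge c_0$, contradicting Lemma~\ref{lem:limit}. So the least eigenvalue of $\av{w_i\x_i\x_i^\top}$ is bounded away from zero, and $\|\Sigma_\alpha\|=\mathcal O(1/n)$. By (c), the lower right block $C^+$ of $T^+$ satisfies $\max_i\|C^+\x_i\|^2=\max_i\x_i^\top\Sigma_\alpha\x_i\to0$.

\emph{Approximate score equations}. Let $\zeta$ consist of the last $p$ coordinates of $\Lambda(\tau,-u^\top)^\top$. Then $Pm=C\zeta$ and $P=C\Sigma_\alpha^{-1}C^\top$. Hence $C^\top m=\Sigma_\alpha\zeta$ and $m^\top Pm=\zeta^\top\Sigma_\alpha\zeta$. By (b), $\|\Sigma_\alpha^{-1}\|=\mathcal O(n)$. So \eqref{eq:approx} gives $\|\zeta\|=o(n)$, and then $\|C^\top m\|\to0$. Since $(\tau,u)$ is bounded, $\Lambda_0$ contributes $o(n)$ to both $\zeta$ and $M_{00}$. Therefore
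\[
\av{w_ir_i\x_i^\top u}\to0,\qquad\av{w_ir_i^2}\to1 .
\]
Pass to a subsequence on which $\tau\to\bar\tau\ge0$ and Lemma~\ref{lem:limit} applies with $e=u$. The empirical laws of $r_i$ are tight and $\av{w_iv_i}\to0$, so $v_i\to0$ in empirical measure. The quantities $w_ir_i$ and $w_ir_i^2$ are bounded continuous functions of $(r_i,v_i)$. With $r=\bar\tau\varepsilon-Z$, we obtain
\begin{equation}\label{eq:score}
\EE\{Z\psi(r)\}=0,\qquad\EE\{r\psi(r)\}=1 .
\end{equation}

\emph{Identification}. If $\bar\tau>0$, the density $f$ of $\bar\tau\varepsilon$ is even and strictly decreasing on $[0,\infty)$. So for $z>0$,
\[
\EE\psi(\bar\tau\varepsilon-z)=\int_0^\infty\psi(s)\{f(s+z)-f(s-z)\}\,ds<0 .
\]
The expectation is also negative if $\bar\tau=0$, and it is odd in $z$. The first equation in \eqref{eq:score} therefore forces $Z=0$, so $\|u\|\to0$. The function $r\psi(r)$ is strictly increasing in $|r|$. The second equation and \eqref{eq:moments} thus give $\bar\tau=1$. Finally, the first row of $T^+=U_MT$ is $\sqrt{N/\sigma}\,(\tau,-(u+C^\top m)^\top)$, whose distance from $(1,0)$ tends to zero.
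\end{proof}

For an upper triangular direction $\Delta$ with blocks $(\dot\tau,-\dot u^\top,\dot C)$, put
\[
\|\Delta\|_n^2=n\alpha(2\dot\tau^2+\|\dot u\|^2+\|\dot C\|_F^2).
\]
Write $\partial_\Delta^2$ for the second derivative in the direction $\Delta$, and let $Q_T=J(\cdot,\Xi(T))$. The function $Q_T-F$ is nonnegative and vanishes at $T$, and $T^+$ minimizes $Q_T$.

\begin{lemma}[Curvature]\label{lem:curv}
If $T,T'\in\cU(o(1))$ and $\|\Delta\|_F=1$, then:
\begin{align*}
\partial_\Delta^2Q_T(T')&=\|\Delta\|_n^2+\sum_{j\in[p]}(\Delta_{jj}/T'_{jj})^2+o(n),\\
\partial_\Delta^2(Q_T-F)(T')&=\frac{n\alpha}{\nu+3}(6\dot\tau^2+2\|\dot u\|^2)+o(n).
\end{align*}
\end{lemma}

\begin{proof}
Primes denote quantities computed at $T'$. Direct differentiation gives:
\begin{align*}
\partial_\Delta^2Q_T(T')&=n\alpha\av{w_i\|\Delta z_i\|^2}+\tr(\Delta\Lambda_0\Delta^\top)+N(\dot\tau/\tau')^2+\sum_{j\in[p]}(\Delta_{jj}/T'_{jj})^2,\\
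\partial_\Delta^2(Q_T-F)(T')&=n\alpha\av{(w_i-w_i')\|\Delta z_i\|^2}+\frac{2n\alpha}{\nu+1}\av{w_i'^2\{(T'z_i)^\top\Delta z_i\}^2}.
\end{align*}
Let $\dot r_i=\dot\tau\varepsilon_i-\x_i^\top\dot u$. We have $\varepsilon_i=(r_i+\x_i^\top u)/\tau$, and both $w_i$ and $w_ir_i^2$ are bounded. So $w_i\dot r_i^2$ and $w_i^2r_i^2\dot r_i^2$ are at most a constant multiple of $1+(\x_i^\top u)^2+(\x_i^\top\dot u)^2$. Apply Lemma~\ref{lem:limit} with $(e,e')=(u,\dot u)$, so that $Z=0$. Uniform integrability, the symmetry of $\varepsilon$ and \eqref{eq:moments} give:
\[
\av{w_i\dot r_i^2}=\dot\tau^2+\|\dot u\|^2+o(1),\qquad\av{w_i^2r_i^2\dot r_i^2}=\frac{\nu+1}{\nu+3}(3\dot\tau^2+\|\dot u\|^2)+o(1).
\]
The first formula holds for $\dot\tau=0$ and arbitrary unit vectors $\dot u$, so $\|\av{w_i\x_i\x_i^\top}-I_p\|\to0$. Hence $\av{w_i\|\Delta z_i\|^2}=\|\Delta\|_F^2+o(1)$. The same formulas hold at $T'$. Finally, $(T'z_i)^\top\Delta z_i=r_i'\dot r_i+(C'\x_i)^\top\dot C\x_i$. The last term has mean square at most $(\max_iv_i')\av{\|\dot C\x_i\|^2}=o(1)$, so it is negligible by the Cauchy-Schwarz inequality. Substitution completes the proof.
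\end{proof}

\subsection{Proof of Global Convergence at a Dimension-Free Rate (Theorem~\ref{thm:student})}

Since $q>3/(\nu+3)$, there is $\delta>0$ such that, for all large $n$, all data in $\mathcal G_n$, all $T,T'\in\cU(\delta)$ and all $\Delta$:
\begin{equation}\label{eq:curv}
\partial_\Delta^2F(T')\ge(1-q)\|\Delta\|_n^2,\qquad\partial_\Delta^2(Q_T-F)(T')\le q\|\Delta\|_n^2 .
\end{equation}
Otherwise, counterexamples with $\delta\to0$ and $n\to\infty$ would contradict Lemma~\ref{lem:curv}. In the same way, Lemma~\ref{lem:local} gives $c>0$ such that, for all large $n$ and all data in $\mathcal G_n$,
\begin{equation}\label{eq:enter}
d(T)\le cn\quad\Longrightarrow\quad T^+\in\cU(\delta).
\end{equation}

\emph{Uniqueness}. By \eqref{eq:enter}, every fixed point $T$ lies in $\cU(\delta)$. It satisfies $\nabla F(T)=\nabla Q_T(T)=0$. By \eqref{eq:curv}, $F$ is strictly convex on $\cU(\delta)$. So there is only one fixed point $T^\star$, and it is the global minimizer of $F$.

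\emph{Contraction in $\cU(\delta)$}. Let $T\in\cU(\delta)$, $\Delta=T^\star-T$ and $\tilde T=T+(1-q)\Delta$. By \eqref{eq:curv}:
\[
F(\tilde T)-F^\star\le q\{F(T)-F^\star\}-\tfrac12q(1-q)^2\|\Delta\|_n^2,\qquad
(Q_T-F)(\tilde T)\le\tfrac12q(1-q)^2\|\Delta\|_n^2 .
\]
Adding these gives $G(\Xi(T))-F^\star\le Q_T(\tilde T)-F^\star\le q\{F(T)-F^\star\}$. By \eqref{eq:chain}, $s_{t+1}\le qs_t$ whenever $T_t\in\cU(\delta)$.

\emph{The other steps}. We have $\sum_td(T_t)\le s_0$. By \eqref{eq:enter}, at most $1+s_0/(cn)$ indices $t$ have $T_t\notin\cU(\delta)$. At those indices $s_{t+1}\le s_t$. This proves the bound with $C_q=1/c$. The iterates stay in a compact set and the maximizer is unique, so $\xi^{(t)}\to\xi^\star$.

\emph{The asymptotic rate}. Differentiate the identities $\nabla Q_T(T^+)=0$ and $\nabla Q_T(T)=\nabla F(T)$ at $T^\star$. With $Q=Q_{T^\star}$, the Jacobian of $T\mapsto T^+$ there is $(\nabla^2Q)^{-1}\nabla^2(Q-F)$. It has the same non-zero eigenvalues as the Jacobian of $H$, because the two maps are $\sT\circ\Xi$ and $\Xi\circ\sT$. Since $\nabla^2(Q-F)(T^\star)\succeq0$,
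\[
\rad(\xi^\star)=\max_{\Delta\ne0}\frac{\partial_\Delta^2(Q-F)(T^\star)}{\partial_\Delta^2Q(T^\star)} .
\]
Lemma~\ref{lem:local} gives $T^\star\in\cU(o(1))$. By Lemma~\ref{lem:curv}, the maximum is at most $3/(\nu+3)+o(1)$. The direction with $\dot\tau=1$, $\dot u=0$ and $\dot C=0$ attains this value in the limit.

\emph{The initial gap}. Lemma~\ref{lem:local} gives $b_\alpha(\xi^\star)/N\to1$ and $\|\Sigma_\alpha(\xi^\star)\|=\mathcal O(1/n)$. Also $\|\Sigma_\alpha^{-1}(\mathbf 1_n)\|=\mathcal O(n)$ and $\gamma\le0$. If $\nu>2$, then $b_\alpha(\mathbf 1_n)\le\Lambda(\mathbf 1_n)_{00}=\mathcal O_\PP(n)$. Comparing the three terms of \eqref{eq:L} at $\xi^\star$ and at $\mathbf 1_n$ gives $s_0=\mathcal O_\PP(n)$. \qed

\end{document}
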